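\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,d}
\newcommand{\Perp}{\mathrm{Perp}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\rank}{rank}

\title{Crowding Threshold and Fractured Equilibria for Stochastic Neighbor Embedding with Generalized Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
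\maketitle

\begin{abstract}
We determine how heavy the tail of the output kernel $k$ must be to remove the crowding problem from generalized t-SNE. Suppose that data of intrinsic dimension $m$ are embedded in $\R^s$, $s<m$, with $\log n\ll\Perp\ll n$. Under mild regularity assumptions, the optimal loss stays bounded if and only if
\[
\int_1^\infty r^{-1-s/m}\log\frac1{k(r)}\dd r<\infty,
\]
and in all cases we compute it up to an additive constant. For tails $e^{-r^\gamma}$ with $s/m<\gamma<1$ and data in a convex body, we also prove that the rescaled minimizers converge, along subsequences, to minimizers of a fracture energy that depends on the two kernels only through $\gamma$. The limiting embeddings are bounded, vary only by jumps, and have jump sets of infinite area in every ball.
\end{abstract}

\tableofcontents

\section{Kernel Tails and the Crowding Problem}\label{sec:intro}

Stochastic neighbor embedding \cite{HR} represents high-dimensional data by points in a low-dimensional space. It does so by matching neighbor probabilities built from an input kernel with those built from an output kernel. A Gaussian output kernel gives crowded pictures. Van der Maaten and Hinton \cite{MH} argued that a heavier tail can make up for the missing dimensions, and their choice of the Cauchy kernel defines t-SNE.

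Gu and Auffinger \cite{GA} studied general pairs of kernels at a perplexity proportional to the sample size. They obtained a compactly supported equilibrium distribution for light and heavy tails alike. Their experiments, however, show that the picture depends strongly on the output kernel and only weakly on the input kernel. In this paper we ask how heavy a tail is needed for a given pair of dimensions, and what the picture becomes when the tail is too light.

Let $d\ge m>s\ge2$ be integers, and let $X_1,X_2,\ldots\in\R^d$ be i.i.d.\ with law $\mu_X$. We make three assumptions.

\begin{condition}[Data]\label{cond:data}
The support $K$ of $\mu_X$ is compact and contains a bi-Lipschitz image of $[0,1]^m$. There are $c,C>0$ with $cr^m\le\mu_X(B(x,r))\le Cr^m$ for $x\in K$ and $0<r\le1$.
\end{condition}

For example, $\mu_X$ may have a positive continuous density on a compact $m$-dimensional submanifold, connected or not.

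\begin{condition}[Output kernel]\label{cond:output}
The function $k:[0,\infty)\to(0,1]$ is continuous and nonincreasing, with $k(0)=1$ and $k(r)\to0$ as $r\to\infty$. For some $\gamma\in[0,\infty)$, the potential $v=-\log k$ satisfies
\[
\lim_{r\to\infty}v(\lambda r)/v(r)=\lambda^\gamma\qquad(\lambda>0).
\]
If $\gamma=1$, we also require $\liminf_{r\to\infty}v(r)/r>0$.
\end{condition}

All output kernels in the tables of \cite{GA} satisfy this condition. The Cauchy kernel has $\gamma=0$ and the Gaussian kernel has $\gamma=2$.

\begin{condition}[Input kernel]\label{cond:input}
Let $\eta(t)=\exp(-w(t^\theta))$, where $\theta>0$, $w\in C^1([0,\infty))$, $w(0)=0$, $w'>0$, and $tw'(t)$ is nondecreasing. Assume that $\eta(t)\le C(1+t)^{-m-\beta}$ for some $\beta>\max\{1,\gamma\}$.
\end{condition}

\subsection*{Setup and notation}

The perplexity depends on $n$, and throughout the paper
\[
\Perp/\log n\to\infty,\qquad \rho=\Perp/n,\qquad h=\rho^{1/m}.
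\]
The bandwidths $b_i>0$ are any solutions of
\begin{equation}\label{eq:perp}
p_{j\mid i}=\frac{\eta(|X_i-X_j|/b_i)}{\sum_{l\ne i}\eta(|X_i-X_l|/b_i)},
\qquad -\sum_{j\ne i}p_{j\mid i}\log p_{j\mid i}=\log\Perp .
\end{equation}
In the notation of \cite{GA}, $b_i=\sigma_{n,i}^{-1/\theta}$. For $Y\in(\R^s)^n$ and $i\ne j$, put
\[
p_{ij}=\frac{p_{j\mid i}+p_{i\mid j}}{2n},\qquad
q_{ij}=\frac{k(|Y_i-Y_j|)}{\sum_{l\ne l'}k(|Y_l-Y_{l'}|)}.
\]
The loss and its optimal value are
\[
L_n(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad d_n=\inf_Y L_n(Y)\ge0.
\]
The attraction and the normalizer of a configuration are
\[
A=\sum_{i\ne j}p_{ij}\,v(|Y_i-Y_j|),\qquad Z=\frac1{n^2}\sum_{i\ne j}k(|Y_i-Y_j|).
\]
The letters $c,C$ denote positive constants independent of $n$, $\Perp$ and $Y$. We write $\asymp$ for equality up to such factors.

\section{Main Results}\label{sec:main}

Set $a=s/m\in(0,1)$. For $r\ge1$ define
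\[
u(r)=\min\{1+v(r),\,r\},\qquad G(r)=1+\int_1^r\frac{u(t)}{t^{1+a}}\dd t,\qquad \Psi(r)=r^aG(r).
\]
Let $R=R_n\ge1$ be the solution of $h\Psi(R)=1$. We call
\begin{equation}\label{eq:Gamma}
\Gamma_n=G(R)^m=\frac1{\rho R^s}
\end{equation}
the \emph{crowding factor}. It does not involve the input kernel or the density of the data. Part (b) of our first theorem explains the name.

\begin{theorem}\label{thm:threshold}
Assume Conditions~\ref{cond:data}--\ref{cond:input}. There are $\rho_0>0$ and $C<\infty$, depending only on $\mu_X$, $s$ and the kernels, with the following property. If $\rho\le\rho_0$ for all large $n$, then almost surely, for all large $n$, the equations \eqref{eq:perp} are solvable and:
\begin{enumerate}[label=(\alph*)]
\item $|d_n-\log\Gamma_n|\le C$;
\item if $\gamma>0$, every configuration with $L_n(Y)\le d_n+1$ satisfies
\[
C^{-1}\,\Gamma_n\Perp\le\frac1n\#\{(i,j):|Y_i-Y_j|\le1\}\le C\,\Gamma_n\Perp .
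\]
\end{enumerate}
In particular, when $\rho\to0$, the optimal loss is bounded if
\begin{equation}\label{eq:test}
\int_1^\infty\frac{\log(1/k(r))}{r^{1+s/m}}\dd r<\infty,
\end{equation}
and tends to infinity otherwise.
\end{theorem}

For $v(r)\asymp r^\gamma$ at infinity, the theorem reads
\begin{equation}\label{eq:phases}
d_n=O(1)+
\begin{cases}
0,&\gamma<s/m,\\
m\log\log(1/\rho),&\gamma=s/m,\\
\bigl(1-\frac{s}{\gamma m}\bigr)\log(1/\rho),&s/m<\gamma<1,\\
\bigl(1-\frac sm\bigr)\log(1/\rho),&\gamma\ge1.
\end{cases}
\end{equation}

\begin{remark}
A bounded loss forces neighbors to stay neighbors. Let $\rank_{ij}$ be the number of $l\ne i$ with $|Y_l-Y_i|\le|Y_j-Y_i|$. We show in Section~\ref{sec:proof1} that every configuration satisfies
\begin{equation}\label{eq:rank}
\sum_{i\ne j}p_{ij}\log_+\frac{\rank_{ij}}{\Perp}\le L_n(Y)+C.
\end{equation}
So, under \eqref{eq:test}, a typical input neighbor of a point is among its $O(\Perp)$ nearest neighbors in an optimal picture.
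\end{remark}

We next identify the equilibrium in the third regime of \eqref{eq:phases}.

\begin{condition}\label{cond:domain}
We have $m=d$ and $\rho\to0$. The set $K$ is a convex body with interior $\Omega$, and $\mu_X$ has a density $f$ that is continuous and positive on $K$.
\end{condition}

Write a line as $\ell=\xi+\R e$, with $e\in S^{d-1}$ and $\xi\in e^\perp$. Give the set of lines the measure $d\ell=d\xi\,de/\int_{S^{d-1}}|e_1|\dd e$.

\begin{definition}[Pure jump map]
A function on an interval is pure jump if its distributional derivative is a finite, purely atomic measure. A Borel map $T:\Omega\to\R^s$ is pure jump if its restriction to $\ell\cap\Omega$ is pure jump for almost every line $\ell$. In that case we write
\[
\int_{J_T}\varphi=\int\sum_{x\text{ a jump of }T|_\ell}\varphi(x,T^-,T^+)\dd\ell,
\]
where $T^\pm$ are the one-sided limits along $\ell$ and $\varphi\ge0$ is symmetric in them. We put $[T]=T^+-T^-$.
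\end{definition}

We recall the following consequences of the slicing theory of $BV$ functions \cite[Section 3.11]{AFP}. A bounded map belongs to $BV(\Omega)$ if the variation of its restriction to $\ell$ is integrable in $\ell$. A $BV$ map is pure jump exactly when its derivative is concentrated on its jump set $J_T$, and then $\int_{J_T}$ is integration against $\mathcal H^{d-1}$ on $J_T$. The perimeter $\Per(U;\Omega)$ is the integral over $\ell$ of the essential variation of $\one_U$ on $\ell\cap\Omega$.

Let $g_T$ be the density of $T_\#\mu_X$, and define
\begin{equation}\label{eq:limit}
\cA(T)=\int_{J_T}f^{1-1/d}\,|[T]|^\gamma,\qquad \cZ(T)=\int_{\R^s}g_T^2,\qquad \cI(T)=\cA(T)+\log\cZ(T).
\end{equation}
We set $\cA(T)=\infty$ if $T$ is not pure jump, and $\cZ(T)=\infty$ if the density does not exist. Apart from $\gamma$, the kernels enter the next theorem through two numbers. With $\bar\eta(z)=\eta(|z|)/\int_{\R^d}\eta(|z'|)\dd z'$ and $H_\eta=-\int\bar\eta\log\bar\eta$, they are
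\[
c_\eta=e^{-H_\eta/d}\int_{\R^d}|z_1|\bar\eta(z)\dd z,\qquad
c_k=\sup_{t>0}c_k(t),\quad c_k(t)=t^s\inf_\nu\iint k(|y-y'|)\dd\nu\dd\nu,
\]
where $\nu$ ranges over probability measures on $[0,t]^s$. Taking $\nu$ uniform shows that $0<c_k\le\int_{\R^s}k(|y|)\dd y$.

\begin{theorem}\label{thm:limit}
Assume Conditions~\ref{cond:data}--\ref{cond:domain}, and suppose that $v(r)/r^\gamma\to1$ as $r\to\infty$, where $s/d<\gamma<1$. Put $W=W_n=(c_\eta h)^{-1/\gamma}$. Then $\cI$ has a finite minimum, and the following holds almost surely. First,
\begin{equation}\label{eq:expansion}
d_n=\Bigl(1-\frac s{\gamma d}\Bigr)\log\frac1\rho+\frac s\gamma\log c_\eta+\log c_k+\min_T\cI(T)+o(1).
\end{equation}
Second, if $L_n(Y^{(n)})\le d_n+o(1)$, there are $y_n\in\R^s$ for which the measures
\[
\frac1n\sum_{i=1}^n\delta_{(X_i,\,(Y^{(n)}_i-y_n)/W)}
\]
are tight. Each subsequential limit is the law of $(X,T(X))$, where $X\sim\mu_X$ and $T$ minimizes $\cI$.
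\end{theorem}

Any other positive limit of $v(r)/r^\gamma$ reduces to this one by dilating the output. Our last theorem describes the equilibrium. Although the data form a single convex body, the optimal embedding tears them everywhere.

\begin{theorem}\label{thm:structure}
Under the assumptions of Theorem~\ref{thm:limit}, every minimizer $T$ of $\cI$ is essentially bounded, so the equilibrium has compact support. The map $T$ belongs to $BV(\Omega;\R^s)$, and its derivative has no absolutely continuous part and no Cantor part. For every ball $B\subset\Omega$ there is $c_B>0$ such that, for all small $r$,
\begin{equation}\label{eq:cracks}
\int_{J_T\cap B}\min\Bigl\{1,\frac{|[T]|}r\Bigr\}\ge c_B\,r^{-s/d}.
\end{equation}
In particular, $\mathcal H^{d-1}(J_T\cap B)=\infty$.
\end{theorem}

\begin{remark}
Both ends of the range of $\gamma$ are transitions. For $0<\gamma\le s/d$ the functional $\cI$ is identically infinite, and for $\gamma>1$ the limiting maps are Sobolev maps, without jumps (Proposition~\ref{prop:ends}). We do not identify an equilibrium for $\gamma\le s/d$, a range that contains the Cauchy kernel, and we do not claim that $\cI$ has a unique minimizer. As in \cite{GA}, the results concern global near-minimizers and not the trajectory of an algorithm.
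\end{remark}

We close with earlier work. Kobak, Linderman, Steinerberger, Kluger and Berens \cite{KLSKB} showed experimentally that heavier tails reveal finer clusters. General output kernels appear in the analysis of separated clusters by Shaham and Steinerberger \cite{SS}, and in the study of the gradient flow by Weinkove \cite{We}. Equilibrium distributions at fixed $\rho$ were introduced by Auffinger and Fletcher \cite{AF} and extended to general kernels in \cite{GA}.

For $\rho\to0$, Murray and Pickarski \cite{MP} found the asymptotic bandwidths of the Gaussian input kernel, showed that unscaled t-SNE minimizers have no limit, and obtained a limit for a modified energy. The closest work to ours is that of Calder, Huang, Murray and Pickarski \cite{CHMP}. They compute the limit of the loss on smooth maps for the Gaussian and Cauchy kernels, and the term $\log\cZ$ already appears there. Their Gaussian limit energy has a Sobolev minimizer. Their Cauchy limit energy has no minimizer when $d>s$, because of microstructure, and they point out a singular contribution from discontinuous maps. Convergence of the discrete t-SNE minimizers at realistic perplexities is stated as an open problem by Haridas and Murray \cite{HM}. Theorem~\ref{thm:limit} gives such a limit for stretched exponential kernels, where the discontinuities carry all of the attraction. We are not aware of an earlier criterion that relates the tail of the kernel to the two dimensions as \eqref{eq:test} does.

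Several of our tools are borrowed. Randomly shifted dyadic grids are familiar from geometric algorithms \cite{Ar}, and interleaving binary digits is the classical construction of the Lebesgue curve. Our random projection follows Kaufman \cite{Kau}, and our estimate for the density of a random field follows Kahane \cite{Kah}. Chaining and slicing of finite differences are used for free discontinuity problems by Gobbino and Mora \cite{Go,GM}. Passing from samples to functions by transport maps is the method of Garc\'ia Trillos and Slep\v cev; we use their estimate from \cite{GS}. The proof of boundedness ends with De Giorgi's iteration.

\subsection{Outline of the paper}
Section~\ref{sec:input} estimates the input probabilities. Sections~\ref{sec:lower}--\ref{sec:proof1} prove Theorem~\ref{thm:threshold}, by applying an isoperimetric inequality at every output scale and constructing embeddings that match it. The rest of Section~\ref{sec:proofs} proves Theorems~\ref{thm:limit} and~\ref{thm:structure}. Section~\ref{sec:examples} gives examples.

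\section{Bandwidths and Input Probabilities}\label{sec:input}

Conditions~\ref{cond:data}--\ref{cond:input} are assumed from now on, and $\rho\le\rho_0$ with $\rho_0$ small.

\begin{lemma}\label{lem:input}
Almost surely, for all large $n$, the equations \eqref{eq:perp} have solutions, every solution satisfies $b_i\asymp h$, and
\begin{gather}
\#\{i:|X_i-x|\le r\}\asymp nr^m\qquad(x\in K,\ h\le r\le1),\label{eq:counts}\\
c\,\eta(C|X_i-X_j|/h)\le\Perp\cdot p_{j\mid i}\le C(1+|X_i-X_j|/h)^{-m-\beta},\label{eq:pbounds}\\
\sum_{j\ne i}p_{ij}(1+|X_i-X_j|/h)^t\le C_t/n\qquad(0\le t<\beta).\label{eq:moments}
\end{gather}
Moreover, for every $Y$,
\begin{equation}\label{eq:decomp}
L_n(Y)=A+\log(Z/\rho)-\epsilon_n,
\end{equation}
where $\epsilon_n\in[0,\log2]$ does not depend on $Y$ and $\epsilon_n\le\frac1{2n}\sum_{i\ne j}|p_{j\mid i}-p_{i\mid j}|$.
\end{lemma}

\begin{proof}
Let $r_n=(C_0\log n/n)^{1/m}=o(h)$, with $C_0$ large. For each dyadic $r\in[r_n/4,1]$ choose an $r$-net of $K$ with at most $Cr^{-m}$ points. Apply Chernoff's bound to the balls of radii $r$ and $5r$ about these points. A union bound and the Borel--Cantelli lemma give \eqref{eq:counts} for all $r\in[r_n,1]$. The upper bound is trivial for $r>1$.

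Let $b\in[r_n,1]$ and $\eta_j=\eta(|X_i-X_j|/b)$. Summing over dyadic annuli, and using $\eta\log(1/\eta)\le C_\varepsilon\eta^{1-\varepsilon}$, we get
\[
\sum_{j\ne i}\eta_j\asymp nb^m,\qquad 0\le\sum_{j\ne i}\eta_j\log(1/\eta_j)\le Cnb^m .
\]
Hence the entropy of row $i$ at bandwidth $b$ is $\log(nb^m)+O(1)$. As in \cite{GA}, its derivative in $\log b$ is $\theta$ times the covariance of $w(t_j)$ and $t_jw'(t_j)$ under $p_{\cdot\mid i}$, where $t_j=(|X_i-X_j|/b)^\theta$. Both are nondecreasing functions of $t_j$, so the entropy is nondecreasing in $b$ on $(0,\infty)$. It is below $\log\Perp$ at $b=ch$ and above it at $b=Ch$. This proves the claims about $b_i$, and \eqref{eq:pbounds} follows. Another sum over annuli gives \eqref{eq:moments}.

The probability array $\pi_{ij}=p_{j\mid i}/n$ and its transpose both have entropy $\log(n^2\rho)$, and $p$ is their average. So $p$ has entropy $\log(n^2\rho)+\epsilon_n$, where
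\[
\epsilon_n=\sum_{i\ne j}\pi_{ij}\log\frac{2\pi_{ij}}{\pi_{ij}+\pi_{ji}}\in[0,\log2].
\]
This gives \eqref{eq:decomp}. Using $\log x\le x-1$ and symmetrizing, we get $\epsilon_n\le\frac12\sum(\pi_{ij}-\pi_{ji})^2/(\pi_{ij}+\pi_{ji})$, which implies the last bound.
\end{proof}

Under Condition~\ref{cond:domain} we need the exact limit of the input probabilities. The set $\Omega$ is a bounded connected Lipschitz domain, $d\ge3$, and $f$ is bounded above and below. In this setting, \cite[Theorem 1.1 and (6)]{GS} and the Borel--Cantelli lemma give the following. Almost surely, for all large $n$, there is a Borel partition $V_1,\dots,V_n$ of $\Omega$ with
\[
\mu_X(V_i)=1/n,\qquad |x-X_i|\le C(\log n/n)^{1/d}=o(h)\quad(x\in V_i).
\]
For $x\in V_i$ and $x+hz\in V_j$, set
\[
P_n(x,z)=\Perp\cdot p_{j\mid i}\,f(x)f(x+hz),
\]
using the first formula of \eqref{eq:perp} also when $j=i$. Set $P_n=0$ if $x$ or $x+hz$ is outside $\Omega$. To a configuration $Y$ and a scale $W$ we associate the map $T_n$ equal to $Y_i/W$ on $V_i$. Then
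\begin{equation}\label{eq:Aint}
A=\iint P_n(x,z)\,v\bigl(W|T_n(x+hz)-T_n(x)|\bigr)\dd x\dd z.
\end{equation}
By \eqref{eq:pbounds}, $P_n\le C(1+|z|)^{-d-\beta}$ everywhere, and $P_n\ge c$ when $|z|\le1$ and $x,x+hz\in\Omega$.

\begin{lemma}\label{lem:kernel}
Under Condition~\ref{cond:domain}, almost surely, $\epsilon_n\to0$ and $P_n\to P$ locally uniformly on $\Omega\times\R^d$, where
\[
P(x,z)=f(x)\,b(x)^{-d}\,\bar\eta(z/b(x)),\qquad b(x)=(e^{H_\eta}f(x))^{-1/d}.
\]
For every pure jump map $T$,
\begin{equation}\label{eq:polar}
\int_{\R^d}|z|\int_{z^\perp}\sum_{x\text{ a jump on }\xi+\R z}P(x,z)\,|[T]|^\gamma\dd\xi\dd z=c_\eta\,\cA(T).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ be $\eta$ or $\eta\log(1/\eta)$. Both are continuous and $O((1+t)^{-d-1})$. Write the sum below as an integral over the cells $V_j$. For $x\in V_i$ this gives
\[
\frac1\Perp\sum_{j\ne i}\phi\Bigl(\frac{|X_i-X_j|}{hb}\Bigr)=f(x)\,b^d\int_{\R^d}\phi(|z|)\dd z+o(1),
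\]
uniformly for $(x,b)$ in compact subsets of $\Omega\times(0,\infty)$. The row entropy at bandwidth $hb$ is therefore $\log\Perp+\log(f(x)b^d)+H_\eta+o(1)$. Since $b_i\asymp h$, we conclude that $b_i/h=b(x)+o(1)$, and then that $P_n\to P$. By dominated convergence,
\[
2\epsilon_n\le\iint|P_n(x,z)-P_n(x+hz,-z)|\dd x\dd z\longrightarrow0 .
\]
Finally, for a unit vector $e$,
\[
\int_0^\infty t^dP(x,te)\dd t=f(x)b(x)\int_0^\infty t^d\bar\eta(te)\dd t=\frac{c_\eta f(x)^{1-1/d}}{\int_{S^{d-1}}|e'_1|\dd e'}.
\]
Polar coordinates in $z$ now give \eqref{eq:polar}.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

Fix a sample sequence for which the conclusions of Section~\ref{sec:input} hold, and let $n$ be large. All expectations below refer to auxiliary randomness.

The function $1+v$ is regularly varying, locally bounded, and at least one. Potter's bounds \cite[Theorem 1.5.6]{BGT} therefore give, for each $\varepsilon>0$,
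\begin{equation}\label{eq:potter}
c_\varepsilon\lambda^{\gamma-\varepsilon}\le\frac{1+v(\lambda r)}{1+v(r)}\le C_\varepsilon\lambda^{\gamma+\varepsilon}\qquad(\lambda,r\ge1).
\end{equation}
We will use the following consequences.
\begin{itemize}[nosep]
\item If $\gamma>0$, then $k$ decays faster than every power.
\item If $\gamma<1$, then $u\asymp1+v$ on $[1,\infty)$. If $\gamma\ge1$, then $u(r)\asymp r$, $\Psi(r)\asymp r$ and $R\asymp1/h$.
\item In all cases $u(2r)\le Cu(r)$ and $G(2r)\le CG(r)$. Also, $G(r)$ is comparable to the sum of $u(t)t^{-a}$ over the terms $t\le r$ of any fixed increasing geometric sequence starting at $1$.
\end{itemize}

\subsection{Lower bound for the optimal loss}\label{sec:lower}

For a finite family $y$ of points of $\R^s$, let $M_y(r)$ be the fraction of ordered pairs, diagonal included, at distance at most $r$.

\begin{lemma}\label{lem:pairs}
For $\lambda\ge1$ we have $M_y(\lambda r)\le C\lambda^sM_y(r)$. If $\gamma>0$, every configuration satisfies $M_Y(1)\asymp Z+1/n$.
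\end{lemma}

\begin{proof}
Tile $\R^s$ by cubes of diameter $r$, indexed by $j\in\Z^s$, and let $\pi_j$ be the fraction of points in cube $j$. For each $j'\in\Z^s$, Cauchy--Schwarz gives $\sum_j\pi_j\pi_{j+j'}\le\sum_j\pi_j^2\le M_y(r)$. Summing over $|j'|\le C\lambda$ proves the first claim. Now take $r=1$, and weight each $j'$ by the largest value of $k$ between the corresponding cubes. These weights are summable, so $Z+1/n\le CM_Y(1)$. Conversely, $k(1)M_Y(1)\le Z+1/n$.
\end{proof}

The next estimate bounds from below the attraction needed to spread the data over a volume $S^s$.

\begin{proposition}\label{prop:iso}
Let $\gamma>0$. For every configuration, the number $S=\max\{\rho,Z\}^{-1/s}\ge1$ satisfies
\[
1+A\ge c\,h\,\Psi(S).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a grid.} Let $\Phi:[0,1]^m\to K$ be bi-Lipschitz. Choose an integer $N\asymp1/h$ such that the balls $B(\Phi(z/N),h)$, $z\in\{1,\dots,N\}^m$, are disjoint. Each contains at least $c\,\Perp$ sample points. Choose one of them uniformly, independently for each $z$, and let $y_z$ be its output point.

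For an edge $zz'$ of the grid put $\Delta=|y_z-y_{z'}|$. Let $\langle\cdot\rangle$ denote $N^{-m}$ times the sum over edges. If $X_i$ and $X_j$ lie in adjacent balls, then $p_{ij}\ge cN^{-m}\Perp^{-2}$ by \eqref{eq:pbounds}. Any two points in distinct balls are both chosen with probability at most $C\,\Perp^{-2}$. Hence
\[
\E\langle v(\Delta)\rangle\le CA,\qquad \E M_y(1)\le N^{-m}+CZ\le CS^{-s}.
\]
By Markov's inequality we can fix a choice with $\langle v(\Delta)\rangle\le CA$ and $M_y(1)\le CS^{-s}$.

\emph{Step 2: one scale.} Let $1\le r\le c_1S$, with $c_1\in(0,1)$ small. Tile $\R^s$ by cubes $Q$ of side $r$, shifted uniformly at random. Let $\pi_Q$ be the fraction of $z$ with $y_z\in Q$. By Lemma~\ref{lem:pairs},
\[
\sum_Q\pi_Q^2\le M_y(\sqrt s\,r)\le C(r/S)^s\le\tfrac14,
\]
so every $\pi_Q\le\frac12$. A subset $U$ of the grid with $|U|\le N^m/2$ has at least $c|U|^{1-1/m}$ edges to its complement \cite{BL}. Together with Jensen's inequality, this gives
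\[
\bigl\langle\one\{y_z,y_{z'}\text{ lie in different cubes}\}\bigr\rangle
\ge\frac cN\sum_Q\pi_Q^{1-1/m}\ge\frac cN\Bigl(\sum_Q\pi_Q^2\Bigr)^{-1/m}.
\]
The random tiling separates two points at distance $\Delta$ with probability at most $\sqrt s\min\{1,\Delta/r\}$. Therefore
\begin{equation}\label{eq:onescale}
\langle\min\{1,\Delta/r\}\rangle\ge c\,h\,(S/r)^a\qquad(1\le r\le c_1S).
\end{equation}

\emph{Step 3: all scales.} The proposition is trivial if $c_1S<1$, so assume $c_1S\ge1$. If $\gamma\ge1$, take $r=c_1S$ in \eqref{eq:onescale} and use $\Delta\le C(1+v(\Delta))$. This gives $1+A\ge chS\asymp h\Psi(S)$.

If $0<\gamma<1$, apply \eqref{eq:potter} with $\varepsilon<\min\{\gamma,1-\gamma\}$ and sum two geometric series:
\[
\sum_{l\ge0}u(2^l)\min\{1,\Delta/2^l\}\le C(1+v(\Delta)).
\]
Multiply \eqref{eq:onescale} at $r=2^l$ by $u(2^l)$ and sum over $2^l\le c_1S$. We obtain $1+A\ge chS^aG(c_1S)\ge ch\Psi(S)$.
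\end{proof}

Proposition~\ref{prop:iso} gains nothing once $Z$ falls below $\rho$. The next lemma covers that range.

\begin{lemma}\label{lem:dilute}
If $\gamma>0$, every configuration satisfies $\log_+(\rho/Z)\le A/2+C$.
\end{lemma}

\begin{proof}
Fix $\lambda>1$ such that $v(\lambda r)\ge8v(r)$ for all large $r$. Put $t=\log(\rho/Z)$, which we may assume is large, and choose $r$ with $v(r)=t/2$. Then
\[
M_Y(r)\le\frac1n+\frac Z{k(r)}=\rho\,(\Perp^{-1}+e^{-t/2}).
\]
Since $p_{ij}\le C/(n^2\rho)$, Lemma~\ref{lem:pairs} shows that the pairs at output distance at most $\lambda r$ have total $p$-weight at most $C\lambda^s(\Perp^{-1}+e^{-t/2})\le\frac12$. Thus $A\ge v(\lambda r)/2\ge2t$.
\end{proof}

\subsection{Upper bound for the optimal loss}

We first number the sample so that, for every block length at once, neighbors tend to fall in the same block.

\begin{lemma}\label{lem:order}
Let $n\le2^J<2n$. There is a random injection $\tau:\{1,\dots,n\}\to\{0,\dots,2^{J+1}-1\}$ such that, for $0\le l\le J$,
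\[
\E\sum_{i\ne j}p_{ij}\one\bigl\{\lfloor\tau_i/2^l\rfloor\ne\lfloor\tau_j/2^l\rfloor\bigr\}\le C(\Perp/2^l)^{1/m}.
\]
\end{lemma}

\begin{proof}
Shift the dyadic cubes of $\R^d$ of side at most one by a common uniform vector in $[0,1]^d$. Give the sample points ranks $t_i\in\{0,\dots,n-1\}$ so that the points in each cube are consecutive.

Let $r\in[h,1]$ be dyadic. The cubes of side $r$ separate $X_i$ from $X_j$ with probability at most $\sqrt d\,|X_i-X_j|/r$. If they do not, then $|t_i-t_j|\le Cnr^m$ by \eqref{eq:counts}. Choosing $r\asymp(x/n)^{1/m}$, we get
\[
\Prob\{|t_i-t_j|\ge x\}\le C(1+|X_i-X_j|/h)(\Perp/x)^{1/m}.
\]
This holds for all $x>0$, since it is trivial for $x\le C\,\Perp$ and for $x>n$.

Let $\tau_i=t_i+\omega$, with $\omega$ independent and uniform on $\{0,\dots,2^J-1\}$. The event in the lemma has probability
\[
\E\min\{1,2^{-l}|t_i-t_j|\}=2^{-l}\int_0^{2^l}\Prob\{|t_i-t_j|\ge x\}\dd x .
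\]
Since $m>1$, the claim follows by integrating and applying \eqref{eq:moments} with $t=1$.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $d_n\le\log\Gamma_n+C$.
\end{proposition}

\begin{proof}
By \eqref{eq:decomp} and Jensen's inequality, it is enough to find a random configuration with $\E A\le C$ and $\E Z\le CR^{-s}=C\rho\Gamma_n$.

\emph{Case $\gamma\ge1$.} Let $\Theta$ be an $s\times d$ matrix of independent standard Gaussians, and set $Y_i=\Theta X_i/h$. Choose $t\in(\gamma,\beta)$. Since $v(r)\le C(1+r)^t$, \eqref{eq:moments} gives $\E A\le C$. The vector $\Theta x/h$ has density at most $(h/|x|)^s$, and $k$ is integrable on $\R^s$. Hence, by \eqref{eq:counts} and $m>s$,
\[
\E Z\le\frac C{n^2}\sum_{i\ne j}\min\{1,(h/|X_i-X_j|)^s\}\le Ch^s\asymp R^{-s}.
\]

For $\gamma<1$, take $\tau$ from Lemma~\ref{lem:order}. Define $l_0$ by $2^{l_0}\le nR^{-s}<2^{l_0+1}$, and note that $nR^{-s}=G(R)^m\Perp$ and $2^{J-l_0}\le4R^s$. For $0\le l\le J-l_0$, let $\mathrm{bit}_l(i)$ be the coefficient of $2^{l_0+l}$ in the binary expansion of $\tau_i$. At most $2^{l_0}$ indices share the same string of these bits. If the strings of $i$ and $j$ differ, let $l(i,j)$ be the largest position where they do. By Lemma~\ref{lem:order},
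\begin{equation}\label{eq:levels}
\E\sum_{i\ne j}p_{ij}\one\{l(i,j)=l\}\le C\,G(R)^{-1}2^{-l/m}.
\end{equation}

\emph{Case $0<\gamma<1$.} Let $\mathbf e_0,\dots,\mathbf e_{s-1}$ be the standard basis of $\R^s$, and set
\[
Y_i=\sum_l\mathrm{bit}_l(i)\,2^{\lfloor l/s\rfloor}\,\mathbf e_{l\bmod s}.
\]
Different strings give different points of $\Z^s$, so $Z\le n^{-1}2^{l_0}\sum_{z\in\Z^s}k(|z|)\le CR^{-s}$. Also $|Y_i-Y_j|\le C2^{l(i,j)/s}$, so \eqref{eq:levels} gives
\[
\E A\le\frac C{G(R)}\sum_{2^l\le4R^s}2^{-l/m}u(2^{l/s})\le C .
\]

\emph{Case $\gamma=0$.} Now $k$ need not be integrable, so we leave wider gaps. Let $r_l'$ be the least $r\ge1$ with $v(r/2)\ge2l$, and put $r_l=\max_{j\le l}3^{l-j}r_j'$. By continuity of $v$ and \eqref{eq:potter}, we have $v(r'_l)\le C(1+l)$ and then $v(2r_l)\le C_\varepsilon3^{\varepsilon l}(1+l)$. Set
\[
Y_i=\sum_l\mathrm{bit}_l(i)\,r_l\,\mathbf e_0.
\]
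Since $r_l\ge3r_{l-1}$, a pair with $l(i,j)=l$ has distance between $r_l/2$ and $2r_l$. For each $i$ there are at most $2^{l_0+l}$ such $j$. Thus, for small $\varepsilon$,
\[
Z\le\frac{2^{l_0}}n\Bigl(1+\sum_l2^le^{-2l}\Bigr)\le CR^{-s},\qquad
\E A\le C\sum_l2^{-l/m}3^{\varepsilon l}(1+l)\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof1}

\begin{proof}
The upper bound in (a) is Proposition~\ref{prop:upper}. If $\gamma=0$, then $G$ is bounded, and the lower bound follows from $d_n\ge0$.

Let $\gamma>0$, and let $S$ be as in Proposition~\ref{prop:iso}. By \eqref{eq:Gamma},
\[
\log(Z/\rho)=\log\Gamma_n-s\log(S/R)-\log_+(\rho/Z).
\]
If $S\ge R$, Proposition~\ref{prop:iso} gives $1+A\ge c\Psi(S)/\Psi(R)\ge c(S/R)^a$. So in all cases $(s+1)\log_+(S/R)\le A/4+C$. Combining this with \eqref{eq:decomp} and Lemma~\ref{lem:dilute}, we get
\[
L_n(Y)\ge\log\Gamma_n+\frac A4+|\log(S/R)|-C .
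\]
This proves (a). If $L_n(Y)\le d_n+1$, it also shows that $A\le C$ and $S\asymp R$. Lemma~\ref{lem:dilute} then gives $Z\ge c\rho$, so that
\begin{equation}\label{eq:apriori}
A\le C,\qquad Z\asymp S^{-s}\asymp R^{-s}=\rho\Gamma_n .
\end{equation}
Part (b) now follows from Lemma~\ref{lem:pairs}.

If $\rho\to0$, then $R\to\infty$ and $\Gamma_n\to G(\infty)^m$. For $\gamma<1$ we have $u\asymp1+v$, so $G(\infty)<\infty$ is equivalent to \eqref{eq:test}. For $\gamma\ge1$ both integrals diverge.
\end{proof}

\begin{proof}[Proof of \eqref{eq:rank}]
Let $p_i$ and $q_i$ be the row sums of $p$ and $q$. Since $k$ is nonincreasing, $\rank_{ij}\le q_i/q_{ij}$. Also, by \eqref{eq:moments}, $\sum_ip_i\log q_i\le\sum_ip_i\log p_i\le\log(C/n)$. The entropy of $p$ is at most $\log(2n\Perp)$. Therefore
\[
\sum_{i\ne j}p_{ij}\log\rank_{ij}\le\log(C/n)-\sum_{i\ne j}p_{ij}\log q_{ij}\le L_n(Y)+\log\Perp+C.
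\]
In each row, at most $t$ indices have rank at most $t$. As $p_{ij}\le C/(n\Perp)$, the negative parts of $\log(\rank_{ij}/\Perp)$ contribute at most $C\,\Perp^{-1}\sum_{1\le t\le\Perp}\log(\Perp/t)\le C$.
\end{proof}

\subsection{Compactness of the rescaled embeddings}

From here until Proposition~\ref{prop:ends} we assume the hypotheses of Theorem~\ref{thm:limit}. Then $\Psi(r)\asymp r^\gamma$, so $R\asymp W$. Since $\gamma>s/d$, we also have $W^s\le C/\rho=o(n)$.

For $\Lambda\ge1$ let $\psi_\Lambda(t)=\min\{\Lambda t,t^\gamma\}$. This function is nondecreasing and subadditive. Given $\varepsilon\in(0,1)$, choose $r_\varepsilon$ such that $v(r)\ge(1-\varepsilon)r^\gamma$ for $r\ge r_\varepsilon$. Then
\[
v(Wt)\ge(1-\varepsilon)W^\gamma\psi_\Lambda(t)-\Lambda r_\varepsilon W^{\gamma-1}\qquad(t\ge0).
\]
The last term tends to zero because $\gamma<1$. For fixed $\varepsilon$ and $\Lambda$, \eqref{eq:Aint} therefore gives
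\begin{equation}\label{eq:minorant}
A\ge\frac{1-\varepsilon}{c_\eta h}\iint P_n(x,z)\,\psi_\Lambda(|T_n(x+hz)-T_n(x)|)\dd x\dd z-o(1).
\end{equation}
If $x$ and $x+Nhz$ belong to $\Omega$, so do the points between them, and
\begin{equation}\label{eq:chain}
\psi_\Lambda(|T_n(x+Nhz)-T_n(x)|)\le\sum_{i=0}^{N-1}\psi_\Lambda\bigl(|T_n(x+(i+1)hz)-T_n(x+ihz)|\bigr).
\end{equation}

\begin{lemma}\label{lem:compact}
If $A$ is bounded along a sequence of configurations, then suitable translates of the maps $T_n$ are precompact for convergence in measure on $\Omega$.
\end{lemma}

\begin{proof}
Use \eqref{eq:minorant} with $\Lambda=1$, keeping only $|z|\le1$, where $P_n\ge c$. Then integrate \eqref{eq:chain} with $N=\lceil\delta/h\rceil$. This gives
\begin{equation}\label{eq:modulus}
\iint_{x,x'\in\Omega,\ |x-x'|\le\delta}\psi_1(|T_n(x)-T_n(x')|)\dd x\dd x'\le C\delta^{d+1}\qquad(\delta\ge h).
\end{equation}
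Take $\delta=\operatorname{diam}\Omega$. By Fubini's theorem we can translate $T_n$ so that $\int_\Omega\psi_1(|T_n|)\le C$. Then $|\{|T_n|>t\}|\le Ct^{-\gamma}$ for $t\ge1$.

Let $\Pi_t$ be the projection of $\R^s$ onto the closed ball of radius $t$ about the origin. We have $|\Pi_ty-\Pi_ty'|\le C_t\psi_1(|y-y'|)$. Tile $\R^d$ by cubes of diameter $\delta$. On the cubes contained in $\Omega$, \eqref{eq:modulus} shows that $\Pi_tT_n$ differs from its cube averages by at most $C_t\delta$ in $L^1$, for large $n$. The volume of the rest of $\Omega$ tends to zero with $\delta$. So $(\Pi_tT_n)$ is totally bounded in $L^1$ for each $t$. A diagonal argument and the tail bound finish the proof.
\end{proof}

\subsection{Lower bound for the limiting energy}

\begin{lemma}\label{lem:line}
Let $\varphi$ be a measurable function from a bounded open interval $I$ to $\R^s$, and let $\delta_j\downarrow0$. If
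\[
B(I):=\liminf_{j\to\infty}\frac1{\delta_j}\int_{I\cap(I-\delta_j)}|\varphi(t+\delta_j)-\varphi(t)|^\gamma\dd t<\infty,
\]
then $\varphi$ is pure jump.
\end{lemma}

\begin{proof}
We may treat each coordinate separately, so let $\varphi$ be real. Let $\tilde\varphi$ be its truncation to an interval of length $\omega$. Increments of $\tilde\varphi$ are bounded by $\omega^{1-\gamma}$ times the $\gamma$th power of those of $\varphi$. Difference quotients converge to the distributional derivative, so
\begin{equation}\label{eq:trunc}
|D\tilde\varphi|(I')\le\omega^{1-\gamma}B(I')\qquad\text{for every open interval }I'\subset I.
\end{equation}
If the essential oscillation of $\varphi$ exceeds $\omega$, some such truncation has variation at least $\omega$, and hence $\omega^\gamma\le B(I)$. Thus $\varphi$ is essentially bounded, and by \eqref{eq:trunc} it has bounded variation.

Given $\omega>0$, we can therefore remove finitely many points from $I$ so that $\varphi$ oscillates by at most $\omega$ on each remaining interval. The function $B$ is superadditive on disjoint intervals. By \eqref{eq:trunc}, the nonatomic part of $D\varphi$ has mass at most $\omega^{1-\gamma}B(I)$. Let $\omega\downarrow0$.
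\end{proof}

\begin{proposition}\label{prop:liminf}
If $T_n\to T$ in measure along a subsequence, then along that subsequence
\[
\liminf A\ge\cA(T),\qquad\liminf W^sZ\ge c_k\cZ(T).
\]
\end{proposition}

\begin{proof}
Fix $z\ne0$, $\delta>0$ and a compact convex set $K'\subset\Omega$. Put $N=\lfloor\delta/h\rfloor$ and
\[
P^\delta(x,z)=\min_{0\le t\le\delta}P(x+tz,z).
\]
By Lemma~\ref{lem:kernel}, $P_n(x+ihz,z)\ge(1-o(1))P^\delta(x,z)$, uniformly for $x\in K'\cap(K'-\delta z)$ and $0\le i<N$. Multiply \eqref{eq:chain} by $P^\delta$ and integrate over this set, on which $T_n(\cdot+Nhz)\to T(\cdot+\delta z)$ in measure. Fatou's lemma gives
\begin{multline*}
\liminf_n\frac1h\int P_n(x,z)\,\psi_\Lambda(|T_n(x+hz)-T_n(x)|)\dd x\\
\ge\frac1\delta\int_{K'\cap(K'-\delta z)}P^\delta(x,z)\,\psi_\Lambda(|T(x+\delta z)-T(x)|)\dd x .
\end{multline*}
Let $K'\uparrow\Omega$, integrate in $z$ using Fatou's lemma, and insert the result in \eqref{eq:minorant}. Letting $\Lambda\uparrow\infty$ and $\varepsilon\downarrow0$, we obtain for every $\delta>0$
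\[
c_\eta\liminf A\ge\int_{\R^d}\frac1\delta\int_{\Omega\cap(\Omega-\delta z)}P^\delta(x,z)\,|T(x+\delta z)-T(x)|^\gamma\dd x\dd z .
\]

We may assume that the left side is finite. Decompose the inner integral into lines parallel to $z$, take $\delta=1/j\to0$, and apply Fatou's lemma again. Since $P(\cdot,z)$ is bounded below on $\Omega$, Lemma~\ref{lem:line} shows that $T$ is pure jump. On a line, a jump at $x$ contributes $|z|P(x,z)|[T]|^\gamma$ in the limit, from the segment between $x-\delta z$ and $x$. For finitely many jumps these segments are eventually disjoint. So the lower limit on the line is at least the sum over all its jumps, and \eqref{eq:polar} gives $\liminf A\ge\cA(T)$.

For the second inequality, fix $t>0$ and tile $\R^s$ by cubes $Q$ of side $t/W$. Let $\pi_Q=\mu_X\{T_n\in Q\}$, and let $g_n$ be the density that is constant on each $Q$ and gives it mass $\pi_Q$. Keeping only the pairs in a common cube, we get
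\[
W^s(Z+1/n)\ge c_k(t)\,(W/t)^s\sum_Q\pi_Q^2=c_k(t)\int g_n^2 .
\]
The measures $g_n\dd y$ converge weakly to $T_\#\mu_X$, so $\liminf\int g_n^2\ge\cZ(T)$. Now use $W^s/n\to0$ and take the supremum over $t$.
\end{proof}

\subsection{Upper bound for the limiting energy}

To attain the constant $c_k$, we rearrange the picture on the scale of the kernel. This costs no attraction in the limit, because the attraction is carried by much longer displacements.

\begin{proposition}\label{prop:limsup}
If $\cI(T)<\infty$, then
\[
\limsup_{n\to\infty}\ \inf_Y\bigl(A+\log(W^sZ)\bigr)\le\cI(T)+\log c_k .
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Choose $t$ so large that $t^s\sum_{j\in\Z^s\setminus\{0\}}k(\varepsilon t|j|_\infty)\le\varepsilon$. Choose a finitely supported probability measure $\nu$ on $[0,t]^s$ with $t^s\iint k\dd\nu\dd\nu\le c_k+\varepsilon$, and put $t'=(1+\varepsilon)t$.

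Divide $[0,t')^s$ into parallel slabs whose volumes are proportional to the weights of $\nu$. Let $F$ send each slab to the corresponding atom, and extend it by $F(y+t'j)=F(y)+t'j$ for $j\in\Z^s$. Then $|F(y)-y|\le C$; constants in this proof may depend on $\varepsilon$, $t$ and $\nu$. Independently choose $\xi$ uniform in $[0,t')^s$ and $x_i$ with law $n\mu_X|_{V_i}$. Set
\[
Y_i=F(WT(x_i)+\xi).
\]

\emph{The normalizer.} We have $W^s\E[Z\mid\xi]\le\mathcal B(g_T,g_T)$, where
\[
\mathcal B(g,g')=W^s\iint k\bigl(|F(Wy+\xi)-F(Wy'+\xi)|\bigr)g(y)g'(y')\dd y\dd y' .
\]
The kernel of this form is at most $W^sk((W|y-y'|-C)_+)$. By Young's inequality, $\mathcal B$ is bounded on $L^2$, uniformly in $n$ and $\xi$. Let $\bar g$ be the average of $g_T$ over each cube $W^{-1}(t'j+[0,t')^s-\xi)$, and let $\pi_j$ be the mass of that cube. Then $\bar g\to g_T$ in $L^2$, uniformly in $\xi$. With $k_j=\iint k(|y-y'+t'j|)\dd\nu\dd\nu$, we have
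\[
\mathcal B(\bar g,\bar g)=W^s\sum_{j,j'}\pi_j\pi_{j'}k_{j-j'}\le W^s\sum_j\pi_j^2\sum_jk_j\le t'^s\,\cZ(T)\sum_jk_j .
\]
For $j\ne0$ we have $k_j\le k(\varepsilon t|j|_\infty)$. Hence
\[
\limsup W^s\,\E Z\le(1+\varepsilon)^s(c_k+2\varepsilon)\cZ(T).
\]

\emph{The attraction.} If $|y-y'|=r$, then $F(y+\xi)\ne F(y'+\xi)$ with probability at most $Cr$. Thus
\[
\E\,v(|F(y+\xi)-F(y'+\xi)|)\le\min\{1,Cr\}\,v(r+C)\le\chi(r):=(1+\varepsilon)r^\gamma+C\min\{1,r\}.
\]
It follows that $\E A\le\iint P_n(x,z)\chi(W|T(x+hz)-T(x)|)\dd x\dd z$. On almost every line, an increment of $T$ is the sum of the intervening jumps. As $\chi$ is nondecreasing and subadditive,
\[
\E A\le\int_{\R^d}|z|\int_{z^\perp}\sum_{x\text{ a jump on }\xi'+\R z}h\,\chi(W|[T]|)\int_0^1P_n(x-\lambda hz,z)\dd\lambda\dd\xi'\dd z .
\]
The function $c_\eta h\chi(Wr)=W^{-\gamma}\chi(Wr)$ is at most $Cr^\gamma$ and tends to $(1+\varepsilon)r^\gamma$. Also, $P_n\le C(1+|z|)^{-d-\beta}$ with $\beta>1$, and $\int_{J_T}|[T]|^\gamma<\infty$. Dominated convergence and \eqref{eq:polar} give $\limsup\E A\le(1+\varepsilon)\cA(T)$.

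The infimum in the proposition is at most $\E A+\log(W^s\E Z)$. Let $n\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\subsection{Compact support and jump sets of minimizers}

We use two more standard facts \cite{AFP}. The coarea formula says that the variation of a real function $\varphi$ on an interval is the integral over $t$ of the variation of $\one\{\varphi>t\}$. The relative isoperimetric inequality says that $|U|^{1-1/d}\le C\Per(U;\Omega')$ when $\Omega'$ is a bounded convex open set and $U\subset\Omega'$ has at most half its volume. Note also that a Lipschitz function of a pure jump function is pure jump.

\begin{proposition}\label{prop:bounded}
Every minimizer $T$ of $\cI$ with $\cI(T)<\infty$ is essentially bounded.
\end{proposition}

\begin{proof}
Constants may depend on $T$. Put $U_t=\{|T|>t\}$, $\mathsf p(t)=\Per(U_t;\Omega)$ and
\[
E(t)=\int_{J_T}|[T]|^\gamma\,\one\bigl\{\max(|T^+|,|T^-|)>t\bigr\}.
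\]
Then $E(t)\downarrow0$ and $|U_t|\downarrow0$ as $t\to\infty$. On each line, apply the coarea formula to the truncation of $|T|$ to $[t_0,t_0+\tau]$. Since $\min\{\tau,r\}\le\tau^{1-\gamma}r^\gamma$, this gives
\begin{equation}\label{eq:coarea}
\frac1\tau\int_{t_0}^{t_0+\tau}\mathsf p(t)\dd t\le\tau^{-\gamma}E(t_0).
\end{equation}
We claim that, whenever $|U_t|\le|\Omega|/2$ and $0<\tau\le t$,
\begin{equation}\label{eq:reverse}
E(t+\tau)\le C\,\frac t\tau\,\mathsf p(t)^{1+\kappa},\qquad\kappa=\frac\gamma{(d-1)(s+\gamma)} .
\end{equation}
Write $U=U_t$ and $\mathsf p=\mathsf p(t)$. If $\mathsf p=0$, then $U$ is null and the claim is clear. So assume $0<\mathsf p<\infty$.

\emph{Step 1: a competitor.} Projecting $T$ onto a ball puts mass on a sphere and makes $\cZ$ infinite, so we spread the projected mass with a random field. Since $\gamma>s/d$, we can choose $\alpha$ with $1/\gamma<\alpha<d/s$. Shift the dyadic cubes of $\R^d$ by a uniform vector in $[0,1]^d$, and let $Q_l(x)$ be the cube of side $2^{-l}$ containing $x$. Attach to the cubes independent variables $\zeta_Q$, uniform on $[0,1]^s$. For $\delta>0$, set
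\[
\Xi(x)=\sum_{l\ge0}2^{-l\alpha}\zeta_{Q_l(x)},\qquad T'=\Pi_tT+\delta\,\one_U\,\Xi .
\]

\emph{Step 2: its attraction.} Suppose that $|y|\ge t+\tau$ and $y'\in\R^s$, and let $\Delta=\Pi_ty-\Pi_ty'$. We have $\Pi_ty\cdot\Delta\ge|\Delta|^2/2$, because $|\Pi_ty'|\le|\Pi_ty|$. We also have $(y'-\Pi_ty')\cdot\Delta\le0$. Since $y-\Pi_ty=(|y|/t-1)\Pi_ty$, it follows that $(y-y')\cdot\Delta\ge(1+\frac\tau{2t})|\Delta|^2$. So $|\Delta|\le(1+\frac\tau{2t})^{-1}|y-y'|$. As $\Pi_t$ increases no distance,
\[
\cA(\Pi_tT)\le\cA(T)-c\,\frac\tau t\,E(t+\tau).
\]
On $\ell\cap\Omega$, the $l$th term of $\Xi$ has at most $C2^l$ jumps, each of size at most $C2^{-l\alpha}$. Since $\alpha>1$, the field $\Xi$ is bounded and pure jump. For almost every $\ell$, the set $U\cap\ell$ is a finite union of intervals up to a null set. The expected number of jumps of the $l$th term inside these intervals is at most $C2^l|U\cap\ell|$. By subadditivity of $r^\gamma$ and $\alpha\gamma>1$, we get $\E\cA(\one_U\Xi)\le C(\mathsf p+|U|)$. Hence
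\[
\E\cA(T')\le\cA(T)-c\,\frac\tau t\,E(t+\tau)+C\delta^\gamma(\mathsf p+|U|).
\]

\emph{Step 3: its density.} By martingale convergence, $\cZ(T')$ is the increasing limit, as $j\to\infty$, of
\[
2^{js}(\mu_X\times\mu_X)\bigl\{T'(x)\text{ and }T'(x')\text{ lie in the same dyadic cube of side }2^{-j}\bigr\}.
\]
The pairs with $x,x'\notin U$ contribute at most $\cZ(T)$. For $x\in U$ and $x'\ne x$, let $l\ge0$ be the least integer with $\sqrt d\,2^{-l}<|x-x'|$. Condition on the shift and on all variables except $\zeta_{Q_l(x)}$. Then $T'(x')$ is fixed, while $T'(x)$ is uniform on a cube of side $\delta2^{-l\alpha}$. So the event above has probability at most $C2^{-js}\delta^{-s}|x-x'|^{-\alpha s}$. Since $\alpha s<d$,
\[
\E\cZ(T')\le\cZ(T)+C\delta^{-s}|U| .
\]

\emph{Step 4: iteration.} Minimality of $T$ and concavity of the logarithm now give
\[
\frac\tau t\,E(t+\tau)\le C\delta^\gamma(\mathsf p+|U|)+C\delta^{-s}|U| .
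\]
By the isoperimetric inequality and $|U|\le|\Omega|$, we have $|U|\le C\min\{\mathsf p,\mathsf p^{d/(d-1)}\}$. The choice $\delta=\mathsf p^{\kappa/\gamma}$ proves \eqref{eq:reverse}.

Let $t_*\ge1$ be large, $t_j=t_*(2-2^{-j})$ and $\tau_j=t_*2^{-j-2}$. By \eqref{eq:coarea}, some $t\in(t_j,t_j+\tau_j)$ has $\mathsf p(t)\le2^{j+2}E(t_j)$. Since $t+\tau_j\le t_{j+1}$, \eqref{eq:reverse} yields
\[
E(t_{j+1})\le C_0\,8^jE(t_j)^{1+\kappa},
\]
with $C_0$ independent of $t_*$. Choose $t_*$ so that $E(t_*)\le C_0^{-1/\kappa}8^{-1/\kappa^2}$. Induction gives $E(t_j)\le8^{-j/\kappa}E(t_*)$, so $E(2t_*)=0$. By \eqref{eq:coarea}, $\mathsf p(t)=0$ for some $t>2t_*$, and then $U_t$ is null.
\end{proof}

\begin{proposition}\label{prop:cracks}
Every pure jump map $T$ with $\cZ(T)<\infty$ satisfies \eqref{eq:cracks} for every ball $B\subset\Omega$ and all small $r$.
\end{proposition}

\begin{proof}
Tile $\R^s$ by cubes $Q$ of side $r$, shifted uniformly at random, and put $B_Q=B\cap\{T\in Q\}$. Since $f$ is bounded below, Cauchy--Schwarz gives $\sum_Q|B_Q|^2\le Cr^s\cZ(T)$. For small $r$, every $|B_Q|$ is therefore at most $|B|/2$. The isoperimetric inequality and Jensen's inequality give
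\[
\sum_Q\Per(B_Q;B)\ge c\sum_Q|B_Q|^{1-1/d}\ge c|B|^{1+1/d}\Bigl(\sum_Q|B_Q|^2\Bigr)^{-1/d}\ge c_Br^{-s/d}.
\]

Let $\varphi$ be a coordinate of $T$ on a line. The variation of $\one\{\varphi>t\}$ is at least the number of jumps of $\varphi$ that straddle $t$. By the coarea formula, both quantities have integral $\sum|[\varphi]|$ over $t$, so they agree for almost every $t$. Thus, for almost every shift, the cube containing $T$ changes along the line only at jumps whose two sides lie in different cubes. For a given jump this has probability at most $\sqrt s\min\{1,|[T]|/r\}$, and each change is counted in two perimeters. Integrating over lines, we get
\[
\E\sum_Q\Per(B_Q;B)\le2\sqrt s\int_{J_T\cap B}\min\{1,|[T]|/r\}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:structure}}

\begin{proof}
By \eqref{eq:decomp} and Lemma~\ref{lem:kernel}, uniformly in $Y$,
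\[
L_n(Y)+\log(\rho W^s)=A+\log(W^sZ)+o(1).
\]
Let $L_n(Y^{(n)})\le d_n+o(1)$. By \eqref{eq:apriori}, $A$ is bounded and $W^sZ\asymp1$. Translate the configurations as in Lemma~\ref{lem:compact}. Every subsequence then has a further subsequence along which $T_n$ converges in measure to some map $T$. Along it, the empirical measures in Theorem~\ref{thm:limit} converge to the law of $(X,T(X))$, because $|x-X_i|\to0$ uniformly for $x\in V_i$. In particular they are tight.

Proposition~\ref{prop:liminf} shows that $\cI(T)<\infty$, and $\cI(T)>-\infty$ because $\cZ(T)>0$. Together with Proposition~\ref{prop:limsup}, it gives along the same subsequence
\begin{align*}
\cI(T)+\log c_k&\le\liminf\bigl(d_n+\log(\rho W^s)\bigr)\\
&\le\limsup\bigl(d_n+\log(\rho W^s)\bigr)\le\inf\cI+\log c_k .
\end{align*}
Thus $T$ is a minimizer. Since the first subsequence was arbitrary, $d_n+\log(\rho W^s)\to\min\cI+\log c_k$. This is \eqref{eq:expansion}, and Theorem~\ref{thm:limit} is proved.

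Now let $T$ be any minimizer. It is bounded by Proposition~\ref{prop:bounded}, so $\int_{J_T}|[T]|\le C\cA(T)<\infty$. By the slicing results recalled in Section~\ref{sec:main}, $T$ belongs to $BV$ and its derivative is concentrated on $J_T$. Proposition~\ref{prop:cracks} gives \eqref{eq:cracks}, and letting $r\downarrow0$ gives $\mathcal H^{d-1}(J_T\cap B)=\infty$.
\end{proof}

It remains to justify our remark about the ends of the range of $\gamma$.

\begin{proposition}\label{prop:ends}
Assume Conditions~\ref{cond:data}--\ref{cond:domain}.
\begin{enumerate}[label=(\alph*),nosep]
\item If $0<\gamma\le s/d$, then $\cI\equiv\infty$.
\item If $\gamma>1$, take $W=1/h$ and configurations with $L_n(Y^{(n)})\le d_n+1$. Suitable translates of the maps $T_n$ are precompact in measure. Every limit $T$ has $\cZ(T)<\infty$ and a weak gradient in $L^t(\Omega)$ for all $1<t<\gamma$.
\end{enumerate}
\end{proposition}

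\begin{proof}
(a) The proof of Proposition~\ref{prop:cracks} does not involve $\gamma$. Multiply \eqref{eq:cracks} by $r^{\gamma-1}$ and integrate over small $r$. The right side diverges, while the left side is at most $C\cA(T)$.

(b) We have $v(r)\ge r^t-C$, and $A\le C$ by \eqref{eq:apriori}. Chain the increments in \eqref{eq:Aint} using Minkowski's inequality. This gives
\[
\iint_{x,x'\in\Omega,\ |x-x'|\le\delta}|T_n(x)-T_n(x')|^t\dd x\dd x'\le C\delta^{d+t}\qquad(\delta\ge h).
\]
By H\"older's inequality this implies \eqref{eq:modulus}, and hence compactness. By Fatou's lemma the bound passes to $T$ for every $\delta>0$. So the gradients of the mollifications of $T$ at scale $\delta$ are bounded in $L^t$ where they are defined, uniformly in $\delta$. This gives the weak gradient. The second part of the proof of Proposition~\ref{prop:liminf} applies unchanged, and with \eqref{eq:apriori} it gives $\cZ(T)<\infty$.
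\end{proof}

\section{Examples of Kernels}\label{sec:examples}

The Gaussian, exponential and quartic input kernels satisfy Condition~\ref{cond:input} for every output kernel. The polynomial input kernel $\eta(t)=(1+t^\theta)^{-b}$ satisfies it when $b\theta>m+\max\{1,\gamma\}$. Within this class, the choice of input kernel changes the optimal loss by $O(1)$. In Theorem~\ref{thm:limit} it changes the scale $W$ and leaves the functional $\cI$ untouched.

Table~\ref{tab:kernels} evaluates Theorem~\ref{thm:threshold} for the output kernels of \cite{GA} and for the family
\[
k_\gamma(r)=\exp\bigl(1-(1+r^2)^{\gamma/2}\bigr),\qquad\gamma>0.
\]
For this family, $G$ is bounded when $\gamma<a$, and $G(r)\asymp1+\log r$ when $\gamma=a$. When $\gamma>a$ we have $\Psi(r)\asymp r^{\min\{\gamma,1\}}$. These estimates give \eqref{eq:phases}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
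\begin{tabular}{@{}lll@{}}
\toprule
Output kernel & Crowding factor, up to constants & Optimal loss, up to $O(1)$\\
\midrule
$(1+r^2/\alpha)^{-\alpha}$, $\alpha>0$; $(1+r^4)^{-1}$ & $1$ & $0$\\
$k_\gamma$, $\gamma<s/m$ & $1$ & $0$\\
$k_\gamma$, $\gamma=s/m$ & $\log^m(1/\rho)$ & $m\log\log(1/\rho)$\\
$k_\gamma$, $s/m<\gamma<1$ & $\rho^{s/(\gamma m)-1}$ & $(1-\frac s{\gamma m})\log(1/\rho)$\\
$e^{2-2\sqrt{1+r^2}}$, $e^{-r^2}$, $e^{-r^4}$, $e^{-r^2-0.8\sin(r^2)}$ & $\rho^{s/m-1}$ & $(1-\frac sm)\log(1/\rho)$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:threshold} for data of intrinsic dimension $m$ embedded in $\R^s$.}\label{tab:kernels}
\end{table}

Placing all output points at one location has loss $\log(1/\rho)+O(1)$. The light-tailed kernels in the last row remove only a fraction $s/m$ of this loss, and a scaled random linear projection does as well as their optimal embedding up to $O(1)$.

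The test \eqref{eq:test} also separates kernels at the critical index. If $v(r)\sim r^{s/m}(\log r)^{-b}$, the optimal loss is bounded exactly when $b>1$. Finally, a kernel satisfying Condition~\ref{cond:output} passes the test in every intrinsic dimension if and only if $\gamma=0$. The Student kernels have this property, and so do kernels such as $\exp(-\log^2(1+r))$ that decay faster than every power.

\end{document}
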